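# Living without Haar: A lower-bound on one-dimensional total variation minimization for every matrix with exchangeable columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization recovers piecewise constant signals from few linear measurements. Daei, Haddadi and Amini bounded the necessary number of measurements from below when the null space of the measurement matrix is Haar distributed. We study exact recovery in one dimension, assuming only that the law of the null space is invariant under permutations of the coordinates. This covers all matrices with i.i.d. columns, and every fixed matrix with randomly shuffled columns. For every non-constant signal, such a matrix needs at least a universal constant times the Gaussian number of measurements to succeed with probability $1/2$. For equally spaced jumps whose spacing tends to infinity, the constant tends to one.

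We also find the order of the best lower-bound that uses only the variation counts of Daei et al. It is $s+\log n+\sqrt{kn}$, where $n$ is the signal length, $s$ is the number of jumps, and $k$ counts the opposite-sign consecutive and tail-end variations. Their bound is at most $s+2k\log n+3$. Finally, any matrix with randomized column signs needs order $\sqrt{sn}$ rows to recover all signals with at most $s\ge2$ jumps.

## I. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ is observed through $y=Ax$, where $A\in\mathbb R^{m\times n}$. When $x$ has few jumps, the usual reconstruction is
$$
\mathsf P_{\rm TV}:\qquad \min_{z\in\mathbb R^n}\ \|z\|_{\rm TV}:=\|\Omega z\|_1\quad\text{s.t.}\quad Az=y,
$$
where $(\Omega z)_i=z_i-z_{i+1}$. We say that $A$ *recovers* $x$ if $x$ is the unique solution.

If ${\rm null}(A)$ is Haar distributed, as it is for a Gaussian matrix, recovery becomes likely when $m$ passes the statistical dimension $\delta(x)$ of the descent cone [2]. This number can be as large as order $\sqrt{sn}$ for a signal with $s$ jumps [3].

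Other matrices do much better. If $G$ is Gaussian with $O(s\log(en/s))$ rows, then $G\Omega$ together with a row of ones recovers all signals with $s$ jumps, with high probability. Random Fourier samples have a comparable guarantee for the periodic gradient [4]. A lower-bound must therefore assume something about $A$.

Structured matrices are often randomized by shuffling their columns or flipping their signs [5], [6]. The resulting null spaces can be far from Haar distributed. We show that shuffling alone imposes the Gaussian sample complexity as a lower-bound, up to a constant factor, whatever matrix one starts from.

### A. Prior Works

Cai and Xu [3] prove that order $\sqrt{sn}$ Gaussian measurements are necessary for a cluster of alternating jumps, and that $O(\sqrt{sn}\log n)$ suffice for all signals with $s$ jumps. Krahmer et al. [7] extend the sufficient condition to subgaussian matrices. Genzel et al. [8] reduce it to $O(s\log^2n)$ for well-separated jumps.

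Donoho et al. [9] relate the Gaussian transition to the risk of TV denoising, and Zhang et al. [10] prove this relation. The quantity $\Gamma$ used below already occurs in the denoising bounds of Guntuboyina et al. [11]. A closely related sum occurs in [12].

Daei et al. [1] give a lower-bound $\widehat m_{\rm TV}$ for Haar null spaces. It depends on four counts of consecutive, individual and tail-end variations. On the basis of simulations, they suggest that it is asymptotically tight and that these counts are the effective parameters of the problem.

Oymak and Tropp [13] extend Gaussian phase transitions to independent entries under moment conditions, in the regime where the threshold is proportional to $n$. We know of no earlier lower-bound for $\mathsf P_{\rm TV}$ of the Gaussian order that holds for arbitrary exchangeable columns.

Kabluchko, Vysotsky and Zaporozhets [14], [15] obtain distribution-free formulas for convex hulls of random walks. We use one of their formulas, and their device of closing a walk into a bridge by one extra step.

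### B. Contribution

Theorem 1 bounds the probability of recovery for every non-constant signal and every matrix with a permutation-invariant null space. It assumes no independence, moments, incoherence or general position. Theorem 2 gives matrices that match it up to constants, once $m$ exceeds an explicit quantity of order at most $s\log(en/s)$.

It follows that Gaussian matrices are optimal in this class up to a constant factor, signal by signal (Corollary 1). Corollary 2 determines, up to constants, how far the bound of [1] can be improved using the same four counts. Theorem 3 treats random column signs.

### C. Outline of the paper

Section II collects the geometric tools. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

### D. Notation

We write $[n]=\{1,\dots,n\}$ and $H(\ell)=\sum_{i\le \ell}1/i$. The indicator vector of a set $\mathcal J$ is $1_{\mathcal J}$, the all-ones vector is $\mathbf 1$, and $e_i$ is a standard basis vector. The vector $g$ is standard Gaussian. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. The signal $x$ is non-constant, its gradient support is $\mathcal S$, and $s=|\mathcal S|$.

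## II. Convex Geometry

### A. Statistical Dimension

For a closed convex cone $\mathcal K$ with polar $\mathcal K^\circ$ and projection $P_{\mathcal K}$, put
$$\delta(\mathcal K)=\mathbb E\|P_{\mathcal K}g\|_2^2=\mathbb E\,{\rm dist}^2(g,\mathcal K^\circ).$$
This is additive over products. It equals $H(\ell)$ for the cone $\{h_1\ge\dots\ge h_\ell\}$, and $H(\ell)/2$ for $\{h_1\ge\dots\ge h_\ell\ge0\}$ [2].

If $G$ is standard Gaussian with $m\ge\delta(\mathcal K)+1$ rows, Gordon's escape theorem (see [16]) gives
$$
\mathbb P[{\rm null}(G)\cap\mathcal K\ne\{0\}]\le \exp\Big(-\tfrac12\big(\sqrt{m-1}-\sqrt{\delta(\mathcal K)}\big)^2\Big).\tag{1}
$$

We write $\delta(x)$ for the statistical dimension of the descent cone of $\|\cdot\|_{\rm TV}$ at $x$. The polar of this cone is generated by the subgradients at $x$. Recovery means that the cone meets ${\rm null}(A)$ only at $0$. The cone contains the constant vectors, so $\delta(x)\ge1$.

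### B. Linear Inverse Problems and Dual Certificates

A vector $w$ is a subgradient at $x$ exactly when its partial sums $v_i=w_1+\dots+w_i$ satisfy
$$
v_n=0,\qquad v_i={\rm sgn}(\Omega x)_i\ \ (i\in\mathcal S),\qquad |v_i|\le1\ \ (i\notin\mathcal S).\tag{2}
$$
In particular, every sum of consecutive entries of $w$ lies in $[-2,2]$. The next fact is standard; see [17].

**Lemma 1.** *If $A$ recovers $x$, then $A$ is injective on the vectors whose gradient is supported in $\mathcal S$, so $m\ge s+1$. Moreover, the row space of $A$ contains a vector $w$ that satisfies (2) with strict inequalities.*

*Proof.* Near $x$, the TV norm is affine along any direction whose gradient is supported in $\mathcal S$. A nonzero null vector of this kind would contradict uniqueness.

If the row space missed the relative interior of the subdifferential, separation would give a nonzero $h\in{\rm null}(A)$ with $\langle h,w\rangle\le0$ for every subgradient $w$. The TV norm is polyhedral, so it would not increase along $h$ for a short time. This again contradicts uniqueness. ∎

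We call such a vector $w$ a *certificate*.

### C. Shuffled Bridges

Take finitely many lists of vectors in $\mathbb R^d$, of lengths $n_1,n_2,\dots$, each with sum zero. Shuffle the lists independently and uniformly. A partial sum is *proper* if it is neither empty nor the sum of a whole list. Let $X$ be a sum of independent Bernoulli variables, with one variable of mean $1/i$ for each list $j$ and each $2\le i\le n_j$.

**Lemma 2.** *The probability that some vector has positive inner product with all proper partial sums is at most $2\,\mathbb P[X\le d]$.*

*Proof.* This is trivial if $d=0$ or if there are at most $d$ proper partial sums. Otherwise, suppose first that any $d$ proper partial sums are linearly independent, for every shuffle. Then [15, Theorem 2.1] states that the probability equals $2\,\mathbb P[X\in\{d-1,d-3,\dots\}]$.

In general, perturb the lists generically while keeping their sums zero. This gives the independence condition. A small enough perturbation preserves the event for each of the finitely many shuffles where it held. ∎

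## III. Main result

**Definition 1** (Pieces). Let $\mathcal I_0,\dots,\mathcal I_s$ be the maximal intervals on which $x$ is constant, with lengths $\ell_0,\dots,\ell_s$. Let $\sigma_j$ be the sign of $\Omega x$ at the $j$th jump, put $\sigma_0=\sigma_{s+1}=0$, and let $b_j=\sigma_{j+1}-\sigma_j$.

Piece $j$ is *monotone* if $b_j=0$, and *extremal* otherwise. Thus the extremal pieces are the local maxima and minima, including both end pieces. Their index set is $\mathcal E$. Define
$$
\Gamma=\sum_{j\in\mathcal E}\frac1{\ell_j},\qquad 
\Lambda=\frac{H(\ell_0)+H(\ell_s)}2+\sum_{j=1}^{s-1}H(\ell_j),
$$
and
$$
F(y)=\mathbb P\Big[\sum_{j\in\mathcal E}\frac{\xi_j}{\ell_j}\le y\Big],
$$
where the $\xi_j$ are independent and uniform on $[0,1]$.

These quantities satisfy $\max\{s,\frac12\log n\}\le\Lambda\le(s+1)\log\frac{en}{s+1}$ and $n\Gamma\ge4$.

**Definition 2** (Invariant matrices). A random matrix $A$ is *permutation-invariant* if ${\rm null}(A\Pi)$ and ${\rm null}(A)$ have the same law for every permutation matrix $\Pi$. It is *sign-invariant* if the same holds for every diagonal matrix of signs. Let $m^\star(x)$ be the least number of rows of a permutation-invariant matrix that recovers $x$ with probability at least $1/2$.

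The law of the matrix in the definition of $m^\star(x)$ may depend on $x$.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ be permutation-invariant.*

*(a) For every $m$,*
$$\mathbb P[A\text{ recovers }x]\le F(Cm^2/n)\le \frac{2Cm^2}{n\Gamma}.$$

*(b) If $m<\Lambda':=\Lambda-4\sqrt{n\Gamma}$, then*
$$\mathbb P[A\text{ recovers }x]\le 2\exp\Big(-\frac{(\Lambda'-m)^2}{2\Lambda'}\Big).$$

*Proof sketch.* A certificate has bounded partial sums. After shuffling, this forces $\|w\|_2^2\le Cm$ simultaneously for all candidates in the row space. A certificate also has sum $b_j$ on piece $j$. In a shuffled subspace of dimension $m$, these constraints typically force $\|w\|_2^2\ge cn\Gamma/m$. Part (a) compares the two requirements. For part (b), we rearrange the entries of a certificate into bridges and apply Lemma 2.

The next theorem shows that both parts have the right size.

**Theorem 2.** *(a) $\sqrt{\delta(x)}\le\sqrt\Lambda+C(n\Gamma)^{1/4}$.*

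*(b) If $m\ge C\Lambda$, there is a random $m\times n$ matrix with i.i.d. columns such that*
$$\mathbb P[A\text{ recovers }x]\ge\tfrac14F(cm^2/n).$$

**Corollary 1.** *For every non-constant signal,*
$$m^\star(x)\asymp\delta(x)\asymp\Lambda+\sqrt{n\Gamma}.$$
*Along any sequence of signals with $\sqrt{n\Gamma}=o(\Lambda)$, both $m^\star(x)/\Lambda$ and $\delta(x)/\Lambda$ tend to one.*

For $n\ge3$, the counts of [1] can be described as follows. The numbers $s_1^+$ and $s_1^-$ count the monotone and extremal interior pieces of length one. The number $s_3$ counts the end pieces of length one, and $s_2=2s-2s_1^+-2s_1^--s_3$. Put
$$k=s_1^-+s_3.$$

**Corollary 2.** *Fix $n\ge3$ and counts $(s_1^+,s_1^-,s_2,s_3)$ realized by a non-constant signal.*

*(a) Over all signals with these counts,*
$$\min_x m^\star(x)\asymp\min_x\delta(x)\asymp s+\log n+\sqrt{kn}.$$

*(b) Let $k\ge1$. A permutation-invariant matrix recovers any such signal with probability at most $\big(Cm^2/(kn)\big)^k$. If $m\ge C(s+\log n)$, some such signal is recovered by a matrix with i.i.d. columns with probability at least $\frac14\min\{1,cm^2/(kn)\}^k$.*

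Sign invariance cannot give such bounds for each fixed signal. Sampling the two entries beside every jump recovers $x$ with at most $2s$ rows, and this matrix is sign-invariant. The square-root bound returns when the location of the signal is unknown.

**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$ be sign-invariant.*

*(a) Let $x^{(1)},\dots,x^{(n)}$ be the cyclic shifts of $x$. Let $\Gamma^\circ$ be the part of $\Gamma$ contributed by interior pieces, and assume $\Gamma^\circ>0$. Then*
$$\frac1n\sum_{a=1}^n\mathbb P[A\text{ recovers }x^{(a)}]\le e^{-m}+\frac{Cm^2}{n\Gamma^\circ}.$$

*(b) If $2\le s\le n-1$ and $m\le c\sqrt{sn}$, then with probability at least $1-e^{-m}$ some signal with at most $s$ jumps is not recovered.*

*Discussion.* For a Haar null space and $m\le\delta(x)/2$, recovery has probability exponentially small in $\delta(x)$ [2]. This sharp transition does not extend to the whole permutation-invariant class. For fixed counts with $k\ge1$, the best success probability has order $(m^2/n)^k$ throughout the range $C\log n\le m\le\sqrt n$, with constants depending on the counts.

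**Remark 1** (Prior work). The bound of [1] is $\widehat m_{\rm TV}=\inf_{t\ge0}\Psi_t$, where
$$
\begin{aligned}
\Psi_t={}&s_1^++s_1^-(1+4t^2)+s_2\phi_1(t,t)+(n-2-s_1^+-s_1^--s_2)\phi_2(2t)\\
&+s_3(1+t^2)+(2-s_3)\phi_2(t).
\end{aligned}
$$
Here $\phi_2(t)=\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}$ and $\phi_1(t,t)=\frac12+\frac12\phi_2(2t)$. Hence $\Psi_t\le s+2+4kt^2+ne^{-2t^2}$. Taking $t^2=\frac12\log n$ gives
$$\widehat m_{\rm TV}\le s+2k\log n+3.\tag{3}$$
For fixed counts, Corollary 2 shows that $\delta(x)/\widehat m_{\rm TV}\to\infty$ as $n\to\infty$, uniformly over the signals with those counts.

## IV. Examples

The table evaluates (3) and Corollary 1. In the fourth row we assume $n\ge2s+2$.

| Signal | $\widehat m_{\rm TV}$ is at most | $m^\star(x)$ and $\delta(x)$ |
|---|---|---|
| $s+1$ equal pieces, any signs, $n/s\to\infty$ | $s+3$ | $(1+o(1))\,s\log(n/s)$ |
| One central bump of length $2\le\ell\le n/3$ | $5$ | $\asymp\log n+\sqrt{n/\ell}$ |
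| Alternating jumps at $1,2,\dots,s$ | $s+2s\log n+3$ | $\asymp\sqrt{sn}$ |
| Alternating jumps at $2,4,\dots,2s$ | $s+3$ | $\asymp\sqrt{sn}$ |

The first and last rows have the same four counts.

The next example shows that the ratio $m^\star(x)/\delta(x)$ need not tend to one. Let $x=e_1\in\mathbb R^n$ and $\delta_n=\delta(x)\asymp\sqrt n$. Put $n_j=\lfloor(4/3)^j\rfloor$. Since $1/0.87<\sqrt{4/3}$, we have $\delta_{n_{j-1}}\le0.87\,\delta_{n_j}$ for infinitely many $j$.

For these $n=n_j$, take $\lfloor0.9\,\delta_n\rfloor$ rows. One is $\mathbf 1^T$. The others are Gaussian on a common, uniformly random set $\mathcal R$ of $n_{j-1}$ columns, and zero elsewhere. By (1), with probability tending to $3/4$, we have $1\in\mathcal R$ and the Gaussian rows recover the restriction $x_{\mathcal R}$.

On this event, any feasible $z$ with $\|z\|_{\rm TV}\le1$ agrees with $x$ on $\mathcal R$. It therefore decreases from $1$ to $0$, so $z\ge x$ entrywise. The row of ones forces $z=x$. Thus $m^\star(x)\le0.9\,\delta(x)$ for infinitely many $n$.

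## V. Conclusion

For one-dimensional TV minimization, the Gaussian threshold is a lower-bound, up to a constant factor, for every permutation-invariant matrix. The term $\Lambda$ has its sharp constant whenever it dominates. Our constant for the term $\sqrt{n\Gamma}$ is far from optimal, so that part of the result is not a numerical predictor at moderate $n$. Its best value remains open.

## Appendix A. Proof of Theorem 1(a)

Recovery depends only on the null space. We may therefore shuffle the columns independently of $A$ and then condition on $A$. In this appendix and the next, column $i$ of $A$ is column $\pi(i)$ of a fixed matrix $A_0$, where $\pi$ is a uniform permutation.

Put $\mathcal J_j=\pi(\mathcal I_j)$. By Lemma 1 we may assume $m\ge s+1$.

We first record three properties of $F$:
$$
F(ay)\le a^{|\mathcal E|}F(y)\ \ (a\ge1),\qquad F(y)\le\frac{2y}\Gamma,\qquad \min\{1,2F(y)\}\le F(4y).\tag{4}
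$$
The first follows by scaling the cube $[0,1]^{\mathcal E}$. For the other two, the density of $F$ is log-concave and symmetric about $\Gamma/2$. Thus $F$ is convex on $[0,\Gamma/2]$, with $F(0)=0$, $F(\Gamma/2)=1/2$ and $F(\Gamma)=1$.

### Step 1: Certificates have small norm

We consider two models.

- **Model P.** The set $[n]$ is divided into at most $m$ fixed groups, each ordered uniformly and independently. A vector is *confined* if its sum over any consecutive elements of a group lies in $[-2,2]$.
- **Model S.** The $\varepsilon_i$ are independent uniform signs. A vector $w$ is *confined* if $|\sum_{i\in\mathcal I}\varepsilon_iw_i|\le2$ for every interval $\mathcal I$.

Put $C_0=2^{25}$. The proof of the next lemma follows the pattern of Milman's net argument for Dvoretzky's theorem.

**Lemma 3.** *Let $L\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $m$, and let $V\ge C_0m$. In either model,*
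$$\mathbb P\big[\exists\text{ confined }w\in L\text{ with }\|w\|_2^2\ge V\big]\le e^{-8V/C_0}.$$

*Proof.* Give $L$ the norm
$$\|u\|_*=\max\Big\{\frac{\|u\|_2}{\sqrt V},\ \frac{\|u\|_\infty}2,\ \max_{\text{groups }\mathcal J}\frac{|\langle u,1_{\mathcal J}\rangle|}2\Big\},$$
omitting the last term in Model S. A confined vector with $\|w\|_2^2\ge V$ can be scaled down to a confined vector in
$$\Sigma=\{w\in L:\ \|w\|_2^2=V,\ \|w\|_*=1\}.$$
In this norm, choose a $1/20$-net $\mathcal N\subseteq\Sigma$ of size at most $41^m$. Also choose a $1/2$-net $\mathcal N'$ inside the unit ball, of size at most $5^m$.

Fix $w\in\mathcal N$. We construct $N\ge V/1024$ disjoint bins of consecutive elements.

In Model P, generate the orders by sorting independent uniform labels in $[0,1]$. For each group put $N_{\mathcal J}=\lfloor\|w_{\mathcal J}\|_2^2/512\rfloor$. If $N_{\mathcal J}\ge2$, divide the label range into $N_{\mathcal J}$ equal intervals, which define the bins of this group. Ignore the other groups. Then $N\ge V/512-2m\ge V/1024$.

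In Model S, use $w_i^2\le4$ to select greedily $N=\lfloor V/512\rfloor$ intervals, each with $256\le\sum w_i^2\le260$.

Let $B_1(u),\dots,B_N(u)$ be the bin sums of $u$, including the signs in Model S. Define the seminorm $R(u)=\sum_j|B_j(u)|$. Every confined $u$ has $R(u)\le2N$.

If $\|u\|_*\le1$, then $|\mathbb EB_j(u)|\le1$ and the variances of the bin sums add up to at most $V$. Hence
$$\mathbb ER(u)\le\sqrt{NV}+N\le33N.$$

For $w$ itself, each $B_j(w)$ has variance $\tau^2\ge256$. Its centered version is a sum of independent centered variables bounded by $2$, so its fourth moment is at most $3\tau^4+4\tau^2\le4\tau^4$. By Hölder's inequality, its first absolute moment is at least $\tau/2\ge8$. Therefore
$$\mathbb ER(w)\ge7N.$$

Changing the $i$th label or sign changes $R(u)$ by at most $2|u_i|$. For $\|u\|_*\le1$, the bounded differences inequality shows that a deviation of $N$ in a given direction has probability at most $e^{-N^2/(2V)}\le e^{-V/2^{21}}$.

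Take a union bound over both nets. Its total failure probability is at most
$$41^m(1+5^m)e^{-V/2^{21}}\le e^{6m-V/2^{21}}\le e^{-8V/C_0}.$$
Outside this event, the seminorm attached to each $w\in\mathcal N$ satisfies $R(w)\ge6N$, and $R\le34N$ on $\mathcal N'$. The latter gives $R\le68N$ on the unit ball.

Every $w'\in\Sigma$ is within $1/20$ of some $w\in\mathcal N$. For the corresponding seminorm, $R(w')\ge6N-68N/20>2N$. So $w'$ is not confined. ∎

### Step 2: Extremal pieces force a large norm

Let $L$ be the intersection of the row space of $A_0$ with $\mathbf 1^\perp$. Define
$$W=\min\{\|w\|_2^2:\ w\in L,\ \langle w,1_{\mathcal J_j}\rangle=b_j\text{ for all }j\},$$
with $W=\infty$ if there is no such vector.

**Lemma 4.** *For $V\ge m$, we have $\mathbb P[W\le V]\le F(41mV/n)$.*

*Proof.* Call an extremal piece *short* if $\ell_j\le n/(16m)$. In this proof, number the short pieces $1,\dots,q$, where $q\le m$, and reveal $\mathcal J_1,\dots,\mathcal J_q$ in turn.

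Let $u_j=P_L1_{\mathcal J_j}$ and $L_j={\rm span}(u_1,\dots,u_j)$. Let $w^{(j)}$ be the shortest vector in $L$ that satisfies the first $j$ constraints, and let $W_j$ be its squared norm. We set $w^{(0)}=0$, and $W_j=\infty$ if the constraints are infeasible.

When $W_j$ is finite, $w^{(j-1)}\in L_{j-1}$ and $w^{(j)}-w^{(j-1)}\perp L_{j-1}$. Writing $\rho={\rm dist}(u_j,L_{j-1})$ and $Y=\langle w^{(j-1)},1_{\mathcal J_j}\rangle$, we obtain
$$(b_j-Y)^2\le (W_j-W_{j-1})\rho^2.\tag{5}$$

Condition on the first $j-1$ sets, and suppose $W_{j-1}\le V$. The set $\mathcal J_j$ is a uniform $\ell_j$-subset of the unused indices $\mathcal T$, where $|\mathcal T|\ge15n/16$. For any vectors $z_i$, the sum $\sum_{i\in\mathcal J_j}z_i$ has mean $\frac{\ell_j}{|\mathcal T|}\sum_{i\in\mathcal T}z_i$. Its total variance is at most $\frac{\ell_j}{|\mathcal T|}\sum_{i\in\mathcal T}\|z_i\|_2^2$.

First let $z_i$ be the projection of $e_i$ onto $L\cap L_{j-1}^\perp$. These vectors sum to zero over $\mathcal T$, because $L\perp\mathbf 1$. Their squared norms sum to at most $m$. Thus $\mathbb E\rho^2\le\ell_jm/|\mathcal T|$.

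Next let $z_i=w_i^{(j-1)}$. The sum over $\mathcal T$ is $-\sum_{i<j}b_i$, which has absolute value at most $2m$. Thus $|\mathbb EY|\le2/15$ and ${\rm Var}\,Y\le\ell_jV/|\mathcal T|$.

Since $|b_j|\ge1$, (5) shows that $W_j-W_{j-1}\le y$ implies $|Y|\ge1/2$ or $4y\rho^2\ge1$. Chebyshev's and Markov's inequalities give, for $y\ge0$,
$$
\mathbb P[W_j-W_{j-1}\le y\mid\text{past}]\le\frac{\ell_j}{|\mathcal T|}(16V+4my)\le\frac{5m\ell_j}{n}\Big(y+\frac{4V}m\Big).\tag{6}
$$

Put $Z_j=\frac{5m}n\big(W_j-W_{j-1}+\frac{4V}m\big)$ if $W_{j-1}\le V$, and $Z_j=\infty$ otherwise. By (6), $\mathbb P[Z_j\le z\mid\text{past}]\le\ell_jz$ for all $z\ge0$. Replacing the $Z_j$ one at a time, from last to first, shows that $\sum_{j\le q}Z_j$ stochastically dominates $\sum_{j\le q}\xi_j/\ell_j$.

If $W\le V$, then $\sum_{j\le q}Z_j\le25mV/n$. The extremal pieces that are not short contribute at most $16m^2/n\le16mV/n$ to the sum defining $F$. The lemma follows. ∎

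### Step 3: Combining the estimates

The variable $W$ depends only on the sets $\mathcal J_j$. Given these sets, their internal orders are independent and uniform, as in Model P. A certificate gives a confined vector in $L$ with squared norm at least $W$, and in particular $W<\infty$.

Put $V_0=C_0m$ and $y_0=41C_0m^2/n$. Split according to whether $W\le V_0$ or $2^iV_0<W\le2^{i+1}V_0$. Lemma 4, Lemma 3 applied conditionally on the sets, and (4) give
$$
\begin{aligned}
\mathbb P[A\text{ recovers }x]&\le F(y_0)+\sum_{i\ge0}F(2^{i+1}y_0)\,e^{-8m2^i}\\
&\le F(y_0)\Big(1+\sum_{i\ge0}\big(2^{i+1}e^{-8\cdot2^i}\big)^m\Big)\le2F(y_0).
\end{aligned}
$$
A probability is also at most one, so (4) gives the claim with $C=164C_0$. ∎

## Appendix B. Proof of Theorem 1(b)

Let $r$ index the pairs of successive extremal pieces. Let $\alpha_r\le\beta_r$ be the two lengths in pair $r$, and put $a_r=\lfloor\alpha_r/2\rfloor$. All jumps between the two pieces have a common sign $\varsigma_r$.

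Choose $t_r$ uniformly in $\{0,\dots,a_r\}$, independently of each other and of $\pi$. Window $r$ consists of the last $t_r$ positions of the left piece and the first $a_r-t_r$ positions of the right piece. The windows are disjoint.

**From a certificate to bridges.** Suppose $w$ is a certificate. For window $r$, form a list of length $a_r+1$ containing, in this order:

1. the entries of $w$ in the right part of the window;
2. minus the sum of $w$ over the whole window;
3. the entries of $w$ in the left part.

This list has sum zero. Each proper partial sum equals $v_i-\varsigma_r$ for some $i\in[n-1]\setminus\mathcal S$, so it has strictly the sign $-\varsigma_r$. Likewise, the entries on a monotone piece $j$ have sum zero, and their proper partial sums have strictly the sign $-\sigma_j$.

**Applying Lemma 2.** Condition on the images under $\pi$ of the windows and monotone pieces, regarded as sets. The joint law of these sets does not depend on the $t_r$. Hence the $t_r$ remain independent and uniform, as do the orders within the sets. Each list, including its extra element, is therefore uniformly shuffled, independently of the others.

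Let $q$ be the number of monotone pieces. Let $L'$ consist of the vectors in the row space of $A_0$ that are orthogonal to $\mathbf 1$ and to $1_{\mathcal J_j}$ for every monotone $j$. This subspace is fixed by the conditioning. By the injectivity in Lemma 1, recovery requires $\dim L'\le m-q-1$.

Represent column $i$ of $A_0$ by $P_{L'}e_i$, and each extra element by minus the sum over its window. Multiply each list by its sign $-\varsigma_r$ or $-\sigma_j$. These lists have sum zero. A certificate gives a vector of $L'$ that has positive inner product with all their proper partial sums. Lemma 2 yields
$$\mathbb P[A\text{ recovers }x]\le2\,\mathbb P[X+q+1\le m].$$

**Estimating the mean.** The variable $X+q+1$ is a sum of independent Bernoulli variables, with mean
$$\mu=1+\sum_{j\notin\mathcal E}H(\ell_j)+\sum_r\big(H(a_r+1)-1\big).$$
Since $\alpha_r/2\le a_r+1\le\alpha_r$,
$$\frac{H(\alpha_r)+H(\beta_r)}2-H(a_r+1)+1\le1+\log2+\frac12\log\frac{\beta_r}{\alpha_r}\le2\sqrt{\frac{\beta_r}{\alpha_r}}.$$
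We have $\sum_r\beta_r\le2n$ and $\sum_r1/\alpha_r\le2\Gamma$. Summing over $r$ and applying Cauchy–Schwarz gives $\mu\ge\Lambda-4\sqrt{n\Gamma}=\Lambda'$.

Chernoff's inequality gives $\mathbb P[X+q+1\le m]\le\exp(-(\mu-m)^2/(2\mu))$. This bound decreases in $\mu$ for $\mu\ge m$, which completes the proof. ∎

## Appendix C. Proof of Theorem 2

### Part (a)

Fix $t>0$. We construct a vector close to $g$ in $t$ times the subdifferential.

**Smoothing.** We use a free-knot approximation of Brownian motion; compare [18]. Write $g_i=B(i)-B(i-1)$ for a standard Brownian motion $B$. Starting with $\tau_0=0$, let $\tau_i$ be the first time after $\tau_{i-1}$ at which $|B-B(\tau_{i-1})|=t/4$. Let $f$ interpolate $B$ linearly between these times, so that $|B-f|\le t/2$.

Put $\theta_i=f(i)-f(i-1)$ and $g'=g-\theta$. Every interval sum of $g'$ lies in $[-t,t]$.

The variables $T_i=16(\tau_i-\tau_{i-1})/t^2$ are independent copies of the exit time from $[-1,1]$, and $\mathbb E[1/T_1]<\infty$. With $\nu=\min\{i:\tau_i\ge n\}$,
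$$\|\theta\|_2^2\le\int_0^n(f')^2\le\sum_{i\le\nu}\frac1{T_i},\qquad \sum_{i\le\nu}\min\{T_i,1\}\le\frac{16n}{t^2}+1.$$
Wald's identity, applied to both sums, gives $\mathbb E\|\theta\|_2^2\le C(1+n/t^2)$.

**Projection.** Split each interior extremal piece of length at least two into two nearly equal *halves*. Treat each end piece as a single half. Every half then touches exactly one jump.

Define a product cone $\mathcal K$ through its polar, which consists of the vectors satisfying the following conditions.

- On a monotone piece with adjacent jumps of sign $\sigma$, the sum is zero, and $\sigma$ times each partial sum is nonpositive.
- On a half that starts at a jump of sign $\sigma$, $\sigma$ times each partial sum from the left is nonpositive.
- On a half that ends at a jump of sign $\sigma$, $\sigma$ times each partial sum from the right is nonnegative.
- On an interior extremal piece of length one, the entry is zero.

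The corresponding factors of $\mathcal K$ are monotone cones, one-signed monotone cones and lines. Hence $\delta(\mathcal K)\le\Lambda$.

Let $r=g'-P_{\mathcal K}g'\in\mathcal K^\circ$. All the partial sums of $r$ listed above have absolute value at most $t$. To see this, reduce by symmetry to $\sigma=1$ and sums from the left. The partial sums of the projection form the least concave majorant of those of $g'$, or, on a half, the least nondecreasing concave majorant. Neither majorant exceeds the maximum of the path, and the path has range at most $t$.

**Correction.** We add to $r$ a vector $u$ that is constant on each half. Consider a half of length $a$ that starts at a positive jump, and let $R_i\in[-t,0]$ be the partial sums of $r$ there. Take $u=-(t+R_a)/a$. The path
$$t+R_i-\frac ia(t+R_a),\qquad 0\le i\le a,$$
runs from $t$ to $0$ inside $[-t,t]$. Treat the other halves symmetrically. Take $u=0$ on monotone pieces, and $u=tb_j$ on interior extremal pieces of length one.

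By (2), $(r+u)/t$ is a subgradient. Also $\|u\|_2^2\le5t^2\Gamma$. Projection is nonexpansive, so
$$\|g-r-u\|_2\le\|P_{\mathcal K}g\|_2+2\|\theta\|_2+t\sqrt{5\Gamma}.$$
Take $L^2$ norms, choose $t^4=n/\Gamma$, and use $n\Gamma\ge4$. ∎

### Part (b)

Put $y=c_1m^2/n$, where $c_1$ is a small universal constant. If $y\ge\Gamma$, take $p=1$. Otherwise choose $p\in(0,1)$ with $\sum_{j\in\mathcal E}\min\{p,1/\ell_j\}=y$. Set
$$z_j=p\ell_j,\qquad \kappa=\sum_{j\in\mathcal E}\min\{1,1/z_j\}.$$
In both cases $p\kappa\le y$ and $\kappa\le|\mathcal E|$.

Let $\mathcal R$ contain each index independently with probability $p$. Let $G_1,G_2$ be independent Gaussian matrices with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ rows. The matrix
$$A=\begin{bmatrix}G_1\,{\rm diag}(1_{\mathcal R})\\ G_2\end{bmatrix}$$
has i.i.d. columns.

**Meeting the extremal pieces.** Let $\mathcal H$ be the event that $\mathcal R$ meets every extremal piece. We claim that $\mathbb P[\mathcal H]\ge F(y/12)$. This is clear if $p=1$.

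Otherwise $y=p\kappa$. Apply Chernoff's bound with parameter $6/p$, using $\mathbb Ee^{-a\xi_j}\le(1+a/2)^{-1}$ for $a\ge0$. This gives
$$F(y/12)\le e^{\kappa/2}\prod_{j\in\mathcal E}\frac{z_j}{z_j+3}\le\prod_{j\in\mathcal E}\frac{z_j}{z_j+1}\le\prod_{j\in\mathcal E}(1-e^{-z_j})\le\mathbb P[\mathcal H].$$
The second inequality uses $\frac{z+1}{z+3}\le\exp(-\frac12\min\{1,1/z\})$.

**Recovering the restriction.** On $\mathcal H$, the restriction $x_{\mathcal R}$ has the same extremal values and the same TV norm as $x$. Denote its parameters by $\tilde n,\tilde\Gamma,\tilde\Lambda$. Then $\tilde\Lambda\le\Lambda$.

For $j\in\mathcal E$, the length $\tilde\ell_j=|\mathcal R\cap\mathcal I_j|$ is, given $\mathcal H$, a binomial variable conditioned to be positive. Therefore
$$\mathbb E[\tilde\ell_j\mid\mathcal H]\le1+z_j,\qquad \mathbb E[1/\tilde\ell_j\mid\mathcal H]\le2\,\mathbb E\frac1{\tilde\ell_j+1}\le\frac2{z_j}.$$
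Together with $1/\tilde\ell_j\le1$, these bounds give $\mathbb E[\tilde n\mid\mathcal H]\le|\mathcal E|+pn$ and $\mathbb E[\tilde\Gamma\mid\mathcal H]\le2\kappa$. By Markov's inequality, with conditional probability at least $1/2$,
$$\tilde n\tilde\Gamma\le32(|\mathcal E|+pn)\kappa\le32(4\Lambda^2+c_1m^2).$$

Fix such a set $\mathcal R$. If $c_1$ is small and $m\ge C\Lambda$, part (a) gives $\delta(x_{\mathcal R})\le m/16$. By (1), the columns of $G_1$ in $\mathcal R$ recover $x_{\mathcal R}$ with probability at least $3/4$.

**Recovering the remaining entries.** Suppose they do, and let $z$ be feasible with $\|z\|_{\rm TV}\le\|x\|_{\rm TV}$. Restriction cannot increase the TV norm, so $z_{\mathcal R}=x_{\mathcal R}$.

Choose one point of $\mathcal R$ in each extremal piece. The differences between these points already account for all of $\|x\|_{\rm TV}$. Thus $z$ is constant before the first point and after the last. Between successive points it is monotone in the same direction as $x$.

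It follows that $z-x$ lies in a product cone determined by $x$ and $\mathcal R$. This cone has one monotone factor for each monotone piece. It has at most two one-signed monotone factors for each interior extremal piece, and at most one for each end piece. Its statistical dimension is therefore at most $\Lambda$.

By (1), ${\rm null}(G_2)$ meets this cone only at $0$ with probability at least $3/4$. Both Gaussian events hold with probability at least $1/2$, and then $z=x$. The total success probability is at least $\frac14F(y/12)$. ∎

## Appendix D. Proofs of the corollaries

*Corollary 1.* Theorem 1 gives
$$m^\star\ge c\sqrt{n\Gamma},\qquad m^\star\ge\Lambda-4\sqrt{n\Gamma}-2\sqrt\Lambda.$$
Together these imply $m^\star\ge c(\Lambda+\sqrt{n\Gamma})$. Gaussian matrices are permutation-invariant, so (1) gives
$$m^\star\le(\sqrt{\delta(x)}+2)^2+2\le C\delta(x).$$
Theorem 2(a) closes the chain. If $\sqrt{n\Gamma}=o(\Lambda)$, then $\Lambda\to\infty$, and the same inequalities give both limits. ∎

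*Corollary 2.* There are $k$ extremal pieces of length one. Hence $\Gamma\ge k$, and for $k\ge1$ we have $F(y)\le y^k/k!\le(ey/k)^k$. Together with $\Lambda\ge\max\{s,\frac12\log n\}$, this gives the lower-bound in (a) and the first claim in (b).

For the converses, start with any signal having the given counts. Call a piece *long* if its length is at least two. Make each long interior piece monotone, by reversing all subsequent jump signs if necessary. This does not change the type of any other piece.

Shrink every long piece to length two. Divide the surplus length evenly among the long end pieces. If there are none, give it to one long interior piece. All four counts are preserved.

The new signal has $\Lambda\le2(s+1)+H(n)$. Its long extremal pieces are end pieces, and they contribute at most $8s/n$ to $\Gamma$. Indeed, each has length at least $n/4$ if $s\le n/4$, and in every case their total contribution is at most one.

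Thus $n\Gamma\le kn+8s$, and Corollary 1 proves (a). For $k\ge1$ and $y\ge16s/n$,
$$F(y)\ge\mathbb P[\xi_1+\dots+\xi_k\le y/2]\ge\min\{1,y/(2k)\}^k.$$
Theorem 2(b) now proves the second claim in (b). ∎

## Appendix E. Proof of Theorem 3

By conditioning, we may take $A=A_0D$, where $A_0$ is fixed and $D$ is diagonal with independent uniform signs. Let $P$ project onto the row space of $A_0$, so that $\sum_iP_{ii}\le m$.

Apply Lemma 3 in Model S. Outside one event of probability at most $e^{-m}$, every certificate $w$ of every signal has $\|w\|_2^2\le C_0m$. Consequently,
$$\langle w,h\rangle^2\le C_0m\|PDh\|_2^2\qquad\text{for all }h\in\mathbb R^n.\tag{7}$$

*Part (a).* Let $h=\sum_j{\rm sgn}(b_j)1_{\mathcal I_j}/\ell_j$, summed over the interior extremal pieces. Then $\|h\|_2^2=\Gamma^\circ$.

After a cyclic shift, each of these pieces is either one extremal piece or the union of the two end pieces. Maxima remain maxima, and minima remain minima. Thus every subgradient $w$ at $x^{(a)}$ satisfies $\langle w,h^{(a)}\rangle\ge\Gamma^\circ$, where $h^{(a)}$ is the corresponding shift of $h$. On the other hand,
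$$\frac1n\sum_a\mathbb E\|PDh^{(a)}\|_2^2=\frac1n\sum_a\sum_iP_{ii}\big(h_i^{(a)}\big)^2\le\frac{m\Gamma^\circ}n.$$
Markov's inequality and (7) prove (a).

*Part (b).* Put $q=\lfloor s/2\rfloor\ge s/3$. There are at least $\max\{q,n/4\}$ even indices between $2$ and $n-1$. Let $\mathcal T$ consist of the $q$ with smallest $P_{ii}$, so that $\sum_{i\in\mathcal T}P_{ii}\le4qm/n$.

For each $D$, averaging over signs gives a signal $x=\sum_{i\in\mathcal T}\pm e_i$ with $\|PDx\|_2^2\le4qm/n$. It has $2q\le s$ jumps, and every subgradient satisfies $\langle w,x\rangle=\|x\|_{\rm TV}=2q$.

If (7) holds and this signal is recovered, then $4q^2\le4C_0qm^2/n$. Hence $m^2\ge sn/(3C_0)$, which proves (b). ∎
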